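# Sparse identification of nonlinear functions: a short proof of the support test under a rank and a residual condition

Claude

*Autonomous unpublished manuscript*

**Abstract— A sparse model computed from data is more useful if one can certify that no sparser model meets the same error bound. Novara (2011) stated a test for this purpose, together with a bound on the number of superfluous basis functions. In this paper, both are proved from a single inequality, with no auxiliary result. Two hypotheses absent from the original statement are used: the regressor matrix has full column rank, and the verification vector meets the residual bound with equality. Two examples show that the statement is false if either one is dropped. The second hypothesis can fail only in a degenerate case. Under the first alone, the original conclusions hold for a suitable solution of the verification problem, whenever that problem has a solution. When both hypotheses hold and the test is passed, the Set Membership optimality of the estimate also follows, with a corrected error formula.**

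## I. Introduction

Sparse identification seeks a model that fits noisy data to a given tolerance and uses as few functions as possible from a prescribed family. The exact problem is NP-hard [1], so one normally resorts to greedy selection or $\ell_1$ minimization. The classical guarantees for these methods require weakly correlated basis functions [2], [3].

Another option is to compute a candidate first and examine it afterwards. Gribonval, Figueras i Ventura and Vandergheynst [4] showed that the correlations between a candidate's residual and the basis functions control its distance from every competitor that is at least as sparse and as accurate. From this stability theorem they deduced a test on the support. Novara [5] adapted that test to an $\ell_1$-relaxed-greedy algorithm by means of an auxiliary convex program. The result is Theorem 1 of [5], whose proof is deferred to an internal report. A journal version appeared as [6].

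In this paper, the theorem is proved directly, with its original constants. The difference of two squared residuals is bounded by completing a square, and the bound is read at one coordinate. No stability theorem is invoked, and the optimality of the two convex programs plays no role.

The theorem cannot be proved exactly as printed in [5], because in that form it is false. The proof requires full column rank and an active residual constraint in the auxiliary program, and Section VI gives a counterexample to each omission. Section IV also shows that, under the rank condition, the residual condition only affects which solution of the auxiliary program should be used.

The threshold in the test, and the estimate behind it, are due to [4], where counterparts of both hypotheses occur. Completing the square is a standard device. Separable quadratic bounds on a residual are familiar from iterative thresholding [7], and lower bounds are used to fix support variables in safe screening [8]. The simplification claimed here is the replacement of the chain of stability theorem, support corollary and adaptation by one self-contained computation. The proofs in [4], [6] and the internal report were not available for a line-by-line comparison, so the same computation may be implicit in them. The counterexamples concern the statement in [5] only.

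## II. Notation and basic notions

For $a\in\mathbb R^n$, the set of indices of its non-zero entries is $\operatorname{supp}(a)$, and $\|a\|_0\doteq\operatorname{card}(\operatorname{supp}(a))$. For an index set $T$, the symbols $a_T$ and $\Phi_T$ denote the corresponding entries of $a$ and columns of a matrix $\Phi$. The $i$th column is $\Phi_i$.

The smallest non-zero singular value of $\Phi$ is $\underline\sigma(\Phi)$. If $\Phi$ has full column rank, then

$$\|\Phi h\|_2\ge\underline\sigma(\Phi)\,\|h\|_2\qquad\text{for all } h. \tag{1}$$

The size of the $K$ strongest correlations of a vector $w$ with the columns of $\Phi$ is

$$|w|_K\doteq\max_{\operatorname{card}(T)\le K}\|\Phi_T^Tw\|_2 .$$

When an optimization problem has several solutions, $\arg\min$ denotes any one of them.

## III. Problem formulation

Noisy samples $\widetilde y_k=f_0(\widetilde x_k)+d_k$, $k=1,\dots,L$, are to be fitted by a model $f_a=\sum_{i=1}^na_i\phi_i$. Let $\Phi\in\mathbb R^{L\times n}$ have entries $\phi_i(\widetilde x_k)$, with columns scaled to unit $\ell_2$ norm. The residual of $a$ is

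$$\delta(a)\doteq\widetilde y-\Phi a .$$

Given a tolerance $\varepsilon$, a sparsest model is

$$a^0=\arg\min_a\|a\|_0\quad\text{subject to}\quad\|\delta(a)\|_2\le\varepsilon. \tag{2}$$

*Problem 1:* Given a computed vector $a^*$ with $\|\delta(a^*)\|_2\le\varepsilon$, and without solving (2),

(i) bound the excess $N_e\doteq\|a^*\|_0-\|a^0\|_0$;

(ii) give a checkable condition for $\operatorname{supp}(a^*)=\operatorname{supp}(a^0)$. ■

## IV. Sparse identification and the support test

The candidate considered in [5] is obtained as follows.

*Algorithm 1:*

1) Compute
$$a^1=\arg\min_a\|a\|_1\quad\text{subject to}\quad\|\delta(a)\|_2\le\varepsilon. \tag{3}$$

2) Sort the indices by decreasing $|a_i^1|$. For $k=k_0,\dots,n-1$, fit $\widetilde y$ by least squares on the first $k$ indices, setting the other coefficients to zero. Return as $a^*$ the first fit whose residual norm is at most $\varepsilon$. ■

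The indexing in [5] corresponds to $k_0=\|a^1\|_0$, once its sorted list is extended to all $n$ indices. Nothing below depends on $k_0$. It is assumed that the algorithm returns a vector $a^*\neq0$, so that the following quantities are defined:

$$\varsigma\doteq\operatorname{supp}(a^*),\qquad \eta\doteq\min_{i\in\varsigma}|a_i^*|,\qquad \xi(a)\doteq\frac{|\delta(a)|_1+|\delta(a)|_{2\|a\|_0}}{\underline\sigma^2(\Phi)} .$$

The verification vector of [5] is

$$\begin{aligned}c^{ver}=\arg\min_a\ &\|a_\varsigma\|_1\\ \text{subject to}\quad&\operatorname{sign}(a_i^*)\,a_i\ge\eta,\quad i\in\varsigma,\\ &|a_i|<\eta,\quad i\notin\varsigma,\\ &\|\delta(a)\|_2\le\varepsilon.\end{aligned} \tag{4}$$

**Theorem 1:** Assume that

(A1) $\Phi$ has full column rank;

(A2) $\|\delta(c^{ver})\|_2=\varepsilon$.

Let $a^0$ be any solution of (2), and let $\lambda^s\doteq\{i:|c_i^{ver}|>\xi(c^{ver})\}$. Then

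$$N_e\le\overline N_e\doteq\|a^*\|_0-\operatorname{card}(\lambda^s). \tag{5}$$

If in addition

$$\xi(c^{ver})<\eta, \tag{6}$$

then $\overline N_e=0$ and $\operatorname{supp}(a^*)=\operatorname{supp}(a^0)$.

**Proof.** Write $c=c^{ver}$ and $\sigma=\underline\sigma(\Phi)$, and set

$$h=a^0-c,\qquad g=\Phi^T\delta(c)/\sigma^2,\qquad T=\operatorname{supp}(a^0)\cup\operatorname{supp}(c).$$

The vector $a^*$ is feasible for (2), and $c$ has no zero entry in $\varsigma$. Thus $\|a^0\|_0\le\|a^*\|_0\le\|c\|_0$, so $\operatorname{card}(T)\le2\|c\|_0$. Since $\delta(a^0)=\delta(c)-\Phi h$ and $h$ vanishes outside $T$, inequality (1) gives

$$\begin{aligned}\|\delta(a^0)\|_2^2-\|\delta(c)\|_2^2&=\|\Phi h\|_2^2-2\sigma^2g^Th\\ &\ge\sigma^2\left(\|h_T-g_T\|_2^2-\|g_T\|_2^2\right).\end{aligned} \tag{7}$$

By (A2), the left side is at most zero. If $a_i^0=0$ and $c_i\ne0$, then $-(c_i+g_i)$ is an entry of $h_T-g_T$, and therefore

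$$|c_i|\le|g_i|+\|g_T\|_2\le\xi(c).$$

Hence $\lambda^s\subseteq\operatorname{supp}(a^0)$, which gives (5). Under (6), we have $\varsigma\subseteq\lambda^s\subseteq\operatorname{supp}(a^0)$. The last set is no larger than the first, so all three coincide. ■

The proof applies to every vector that satisfies the constraints of (4) and (A2), whether or not it is a minimizer. This is convenient, because the strict inequalities in (4) may prevent the minimum from being attained.

The next result describes how much (A2) restricts the original statement.

**Proposition 1:** Assume (A1), and let $c$ be a solution of (4).

(i) If $|c_i|>\eta$ for some $i\in\varsigma$, then $c$ satisfies (A2).

(ii) In every case, changing at most one entry of $c$ yields a solution of (4) for which the conclusions of Theorem 1 hold.

**Proof.** (i) If the residual constraint were slack, moving $c_i$ slightly towards zero would preserve feasibility and lower the cost.

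(ii) We may suppose that $\|\delta(c)\|_2<\varepsilon$. By (i), $|c_i|=\eta$ on $\varsigma$. Algorithm 1 retains at most $n-1$ indices, so there is some $j\notin\varsigma$. For $|t|<\eta$, let $c(t)$ be $c$ with its $j$th entry replaced by $t$. This change affects neither the cost nor the validity of the first two constraints in (4).

If some $c(t)$ has residual norm $\varepsilon$, Theorem 1 applies to it. Otherwise, by continuity, every $c(t)$ solves (4). The values of $\Phi_j^T\delta(c(t))$ at $t=\pm\eta/2$ differ by $\eta$, so one of them has modulus at least $\eta/2$. Since $\underline\sigma(\Phi)\le\|\Phi_j\|_2=1$, this choice gives $\xi(c(t))\ge\eta$. Then $\lambda^s$ is empty, so (5) is trivial, and (6) does not hold. ■

In the last case the test is simply inconclusive. A sharper test, which needs neither (A2) nor program (4), can be read from (7). It also covers rank-deficient matrices that are injective on sufficiently sparse vectors.

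**Proposition 2:** Let $c\in\mathbb R^n$ and $K=\|c\|_0+\|a^*\|_0$. Suppose that $\sigma>0$ satisfies $\|\Phi h\|_2\ge\sigma\|h\|_2$ whenever $\|h\|_0\le K$. Then $\operatorname{supp}(a^0)$ contains every $i\in\operatorname{supp}(c)$ for which

$$\left(\sigma^2c_i+\Phi_i^T\delta(c)\right)^2>|\delta(c)|_K^2+\sigma^2\left(\varepsilon^2-\|\delta(c)\|_2^2\right). \tag{8}$$

**Proof.** Define $h$, $g$ and $T$ as before. Since $\operatorname{card}(T)\le K$, inequality (7) still holds. If $a_i^0=0$, it gives

$$\varepsilon^2-\|\delta(c)\|_2^2\ge\sigma^2\left((c_i+g_i)^2-\|g_T\|_2^2\right).$$

Multiplying by $\sigma^2$ and using $\sigma^2\|g_T\|_2\le|\delta(c)|_K$ contradicts (8). ■

Under (A1) and (A2), with $c=c^{ver}$ and $\sigma=\underline\sigma(\Phi)$, every index in $\lambda^s$ satisfies (8). One may also take $c=a^*$, which avoids solving any further optimization problem.

## V. Parametric Set Membership optimality analysis

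Suppose now, as in [5], that $f_0=f_{a^0}$ and $\|d\|_2\le\varepsilon$. The Feasible Parameter Set and the worst-case error of an estimate $\widehat a$ are

$$FPS\doteq\{a:\operatorname{supp}(a)=\operatorname{supp}(a^0),\ \|\delta(a)\|_2\le\varepsilon\},$$

$$EP(\widehat a)\doteq\sup_{a\in FPS}\|a-\widehat a\|_2 .$$

An estimate is *optimal* if it minimizes $EP$. Once the support is known, the classical ellipsoid argument for least squares [9] applies.

**Theorem 2:** Assume (A1), (A2) and (6). Then $a^*$ is optimal, and

$$EP(a^*)=\frac{\sqrt{\varepsilon^2-\|\delta(a^*)\|_2^2}}{\underline\sigma(\Phi_\varsigma)}. \tag{9}$$

**Proof.** By Theorem 1, $\operatorname{supp}(a^0)=\varsigma$. A vector that is feasible for (2) and vanishes outside $\varsigma$ must have support exactly $\varsigma$, since it cannot be sparser than $a^0$. Moreover, $a^*$ is a least-squares fit on a set containing $\varsigma$, so $\Phi_\varsigma^T\delta(a^*)=0$. Therefore

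$$FPS=\{a^*+h:\operatorname{supp}(h)\subseteq\varsigma,\ \|\Phi h\|_2^2\le\varepsilon^2-\|\delta(a^*)\|_2^2\}.$$

The largest value of $\|h\|_2$ in this ellipsoid is the right side of (9), and it is attained at two opposite vectors $\pm h$. Every $\widehat a$ lies at least that far from one of the points $a^*\pm h$. ■

Formula (16) of [5] has the largest singular value of $\Phi_\varsigma$ in place of $1/\underline\sigma(\Phi_\varsigma)$. These factors differ in general. For two unit columns with inner product $1/2$, they are $\sqrt{3/2}$ and $\sqrt2$, respectively.

## VI. Examples: the role of the two hypotheses

In both examples $n=4$, the first three columns of $\Phi$ are independent, and $e_i$ denotes a coordinate vector. Problem (3) is solved by exhibiting a vector $b\ge0$ with $b_4=0$ whose residual $w=\delta(b)$ satisfies

$$\|w\|_2=\varepsilon,\qquad\Phi^Tw=(\mu,\mu,\mu,0),\qquad\mu>0.$$

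Indeed, every feasible $a$ then obeys

$$\mu\|a\|_1\ge w^T\Phi a=w^T\widetilde y-w^T\delta(a)\ge w^T\widetilde y-\varepsilon^2=\mu\|b\|_1 .$$

Equality forces $a_4=0$ and $\delta(a)=w$, so $a^1=b$ is the unique solution.

*Example 1 (failure without (A1)):* Let

$$\Phi=\left[e_1,\ e_2,\ e_3,\ \tfrac1{\sqrt6}(-2,1,1)\right],\qquad\widetilde y=(2,1,1),\qquad\varepsilon=\tfrac{\sqrt3}{10}.$$

Since $\Phi\Phi^T=I+\Phi_4\Phi_4^T$, we have $\underline\sigma(\Phi)=1$. The criterion above gives $a^1=(1.9,0.9,0.9,0)$, with $w=(0.1,0.1,0.1)$. A fit on fewer than three of the first three columns has residual norm at least $1$. Hence $a^*=(2,1,1,0)$ and $\eta=1$.

The cost of a feasible point of (4) is

$$a_1+a_2+a_3=4-(1,1,1)^T\delta(a)\ge3.7,$$

with equality exactly when $\delta(a)=w$. Equality is attained at $(1.7,1,1,-\sqrt6/10)$. Thus every solution of (4) satisfies (A2) and has

$$\xi(c^{ver})=(1+\sqrt3)/10<\eta .$$

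So (6) holds and $\overline N_e\le0$. However, $\widetilde y=4\Phi_1+\sqrt6\,\Phi_4$, so $N_e\ge1$. Both conclusions of Theorem 1 fail, for every choice of $c^{ver}$ and $a^0$.

*Example 2 (failure without (A2)):* Let

$$\Phi=\left[e_1,\ e_2,\ \tfrac1{11}(6,6,7,0),\ e_4\right],\qquad\widetilde y=(1,1,0,0),\qquad\varepsilon^2=\tfrac{99}{121}.$$

This matrix is invertible. The criterion gives $a^1=\frac17(2,2,1,0)$, with $w=\frac1{11}(7,7,-1,0)$ and $\mu=7/11$. Neither of the first two columns suffices alone, and a fit on any set containing both returns $a^*=(1,1,0,0)$.

The vector $c^{ver}=a^*$ solves (4), since it is feasible and has the least possible cost $2$. Its residual is zero, so $\xi(c^{ver})=0<\eta$ and $\overline N_e=0$. However, the vector $(0,0,12/11,0)$ has squared residual $98/121<\varepsilon^2$. Thus $N_e=1$, and both conclusions fail again.

## VII. Conclusions

The sparsity bound and the support test of [5] have been derived from the single inequality (7), assuming full column rank and an active residual constraint. Neither assumption can simply be removed. Under the first alone, the conclusions hold for a suitable solution of the verification problem, if one exists.

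The same inequality has two further consequences: 1) a test that allows a slack residual and needs only a lower bound on $\|\Phi h\|_2$ for sparse $h$; 2) under both assumptions and condition (6), the Set Membership optimality of the estimate, with worst-case error (9).
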